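# Generic Identifiability of Binary Exclusive-or Skew Acyclic Models with Hidden Confounders on Ordered Groups, Nearly up to the Parameter Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a binary exclusive-or skew acyclic model (BExSAM), each variable is a Boolean function of its parents, flipped by independent skewed noise. The model excludes hidden common causes. We allow any number of independent hidden confounders, each of which sets the noise rates of its children and may change their functions arbitrarily. The groups of children are unknown. They must be disjoint and admit an order in which no directed path leads back to an earlier group. Suppose that every confounder with $m$ children has at most $2^m/(m+1)-2m$ states. We prove that, for generic parameters, no other such model with at most as many parameters gives the same observed distribution. This identifies the graph, the functions, the confounders and all intervention effects, with no sparsity assumption. The bound is optimal up to the term $2m$.

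## 1 Introduction

Restrictions on how noise enters a structural equation can reveal causal directions that conditional independence leaves open. LiNGAM [2] does this for continuous data. For binary data, Inazumi et al. [1] introduced BExSAM, which allows every Boolean function as a mechanism and adds skewed noise by exclusive-or.

BExSAM assumes that all common causes are observed. This is doubtful in its intended applications, such as medicine and sociology, where an unrecorded disease subtype or social background acts on many variables at once. Such a confounder makes the noises dependent. If it has enough states, it can imitate any relation among its children. It is therefore natural to ask how much hidden confounding the model can bear before its causal structure is lost.

We answer this question for independent confounders that act on disjoint, causally ordered groups of variables and give each child a separate noise rate in each state. A confounder with $K$ states and $m$ children involves $K(m+1)-1$ parameters, and a distribution of $m$ bits has $2^m-1$. So no general result can go beyond $K=2^m/(m+1)$. We show that this limit is reached to within $2m$ states, for all confounders simultaneously and for every choice of Boolean functions. Identifiability is generic, and it holds among the models of the same class with no more parameters. The graph may be complete, and the confounders, their children and their numbers of states need not be known.

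Section 2 reviews earlier work. Section 3 defines the model and states the results. Section 4 gives a consistent, though inefficient, estimator, and Section 5 discusses the assumptions. The proofs are in the appendices.

## 2 Related Work

Additive noise models for discrete data were studied in [1], [3] under independent noise. Suzuki and Inaoka [4] treat confounded binary data by choosing the order that minimizes the mutual information of the residuals. They assume that the true order is the minimizer. For linear non-Gaussian models, hidden variables were treated in [5], and ordered groups of variables in [6].

A discrete confounder produces a finite mixture. When there are no edges among $m$ observed bits, Allman et al. [7] proved generic identifiability for $m\ge 2\lceil\log_2K\rceil+1$. Results on secant varieties [8], [9] extend this essentially to the parameter count. These theorems compare a model without edges only with other such models. Gordon et al. [10] identify mixtures of Bayesian networks on a known sparse graph.

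The closest result for an unknown graph is due to Mazaheri et al. [11]. They consider one confounder of all $d$ variables, with a known number $K$ of states. They generically identify the Markov equivalence class of a graph of maximum degree $\Delta$ when
$$d\ge(\Delta^3+2\Delta^2+4\Delta+2)\lceil\log_2(K+1)\rceil+2\Delta^2+2\Delta^3 .$$
For $K=2$ and $\Delta=3$ this requires 190 variables. They allow arbitrary conditional probability tables, so our theorem does not contain theirs. Under exclusive-or noise we need only five children for $K=2$, at any degree. We also orient every edge and locate several unknown confounders.

Our proof borrows three ideas from the geometry of secant varieties. The first is the stationarity argument of Ådlandsvik [12], developed by Blomenhofer and Casarotti [13] and extended by them to reducible varieties [14]. The second is the estimation of ranks by leading terms, as in Draisma [15]. The third is the use of tangency to prove uniqueness, as in Chiantini and Ciliberto [16].

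Two further steps are needed here. In [13], stationarity is combined with a group that acts irreducibly and preserves the variety. Our hidden states permute the cube in unrelated ways, so no common group is available, and we replace it by a counting argument. In addition, our distribution is a product of conditional mixtures, and we must show that its unknown factorization is unique.

## 3 Proposed Model

### 3.1 Confounded BExSAM

**Definition 1.** Let $C_1,\dots,C_r$ ($r\ge0$) be disjoint nonempty subsets of $\{1,\dots,d\}$, called *groups*, and let $U$ be the set of remaining indices. Let $u_1,\dots,u_r$ be independent hidden variables, where $u_a$ takes $K_a\ge2$ states $h$ with *weights* $w_{ah}>0$. The observed bits satisfy
$$x_k=f_k(x)\oplus e_k\quad(k\in U),\qquad x_k=f_{kh}(x)\oplus e_k\quad(k\in C_a,\ u_a=h),$$
where the $f$'s are Boolean functions. Given the hidden variables, the noises are independent, and $e_k=1$ with probability $p_k$ or $p_{kh}$, respectively. All these *rates* lie in $(0,1/2)$. The *graph* has an edge $j\to k$ when some function of $x_k$ depends on $x_j$, and it is required to be acyclic. ∎

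The case $r=0$ is the BExSAM of [1]. Put $m_a=|C_a|$ and
$$\kappa(m)=\max\left\{\left\lfloor\frac{2^m}{m+1}\right\rfloor-2m,\ \left\lceil\frac{2^{m-2}}{m+1}\right\rceil\right\}.$$
The second term matters only for $m\le7$.

**Assumption 1.** The groups can be numbered so that no directed path leads from $C_b$ to $C_a$ when $a<b$. ∎

**Assumption 2.** $K_a\le\kappa(m_a)$ for every $a$. ∎

A model satisfying both assumptions is *admissible*. Assumption 1 is vacuous for one confounder. It also permits paths that leave a group and return to it through $U$.

The groups, the numbers of states and the functions form the *structure*. The weights and rates form the *parameter* $\theta$, which ranges over an open polytope of dimension
$$D=|U|+\sum_a\bigl(K_a(m_a+1)-1\bigr).$$
A property is *generic* if it holds outside the zero set of a nonzero polynomial, and hence almost everywhere. Two models are *the same* if they differ only in the numbering of the confounders and of their states.

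Define the residuals $\epsilon_k(x)=x_k\oplus f_k(x)$ and $\epsilon_{kh}(x)=x_k\oplus f_{kh}(x)$, regarded as real functions. With $\beta(p,e)=p^e(1-p)^{1-e}$, the observed distribution is
$$P(x)=\prod_{k\in U}\beta(p_k,\epsilon_k(x))\ \prod_{a=1}^r\left(\sum_hw_{ah}\prod_{k\in C_a}\beta(p_{kh},\epsilon_{kh}(x))\right).\tag{1}$$
This is an instance of the factorization of Tian and Pearl [17].

**Example 1.** Let $u\in\{0,1\}$ have the children $x_1,x_2,x_4,x_5,x_6$, and let
$$\begin{aligned}
x_1&=e_1,& x_4&=(x_1\vee x_2\vee x_3)\oplus e_4,\\
x_2&=(x_1\vee u)\oplus e_2,& x_5&=(x_1x_2x_3x_4\vee u)\oplus e_5,\\
x_3&=x_1x_2\oplus e_3,& x_6&=x_1\oplus\dots\oplus x_5\oplus e_6 .
\end{aligned}$$
This model is admissible, with $D=12$. Its graph is complete. Since $u$ acts on both ends of $x_1\to x_2$, graphical methods cannot identify the effect of $x_1$ on $x_2$ even if the graph is given [18].

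### 3.2 Characterization

Our main result is the following.

**Theorem 1.** Fix any admissible structure. For generic $\theta$, every admissible model that has at most $D$ parameters and generates the distribution (1) is the same as the given model. ∎

The proof is in Appendix A.

In particular, two admissible models with generic parameters and equal distributions are the same, because one of them has no more parameters than the other. The distribution thus determines the graph, the number of confounders, their children and states, and all functions, weights and rates. Hence it determines the distribution under every intervention, including the effect of $x_1$ on $x_2$ in Example 1.

The next theorem shows that $\kappa(m)$ cannot be increased by more than $2m$.

**Theorem 2.** Let $d=m\ge5$, and let one confounder with $K$ states act on all variables.

1. If $K>2^m/(m+1)$, then for every structure and generic $\theta$, infinitely many different models with that structure generate the same distribution.
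2. If $K\ge\lceil2^m/(m+1)\rceil+1$, there is a nonempty open set of distributions each of which is generated, for every acyclic graph $G$, by a $K$-state model with graph $G$. ∎

The proof is in Appendix B. Table 1 compares the two bounds.

**Table 1.** Numbers of hidden states for a confounder with $m$ children.

| $m$ | 5 | 6 | 7 | 8 | 10 | 12 | 16 | 20 |
|---|---|---|---|---|---|---|---|---|
| Theorem 1 holds up to | 2 | 3 | 4 | 12 | 73 | 291 | 3823 | 49892 |
| Theorem 2(1) applies above | 5 | 9 | 16 | 28 | 93 | 315 | 3855 | 49932 |

Theorem 1 rests on a feature of exclusive-or noise: a BExSAM distribution is a product distribution whose entries have been permuted. We need the following facts about mixtures of such distributions. Here $\partial_\xi$ denotes the derivative along a direction $\xi$ of the parameter space.

**Proposition 1.** Let $2\le K\le\kappa(m)$, let $\pi_1,\dots,\pi_K$ be arbitrary permutations of $\{0,1\}^m$, and put
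$$q_h(y)=\prod_{k=1}^m\beta(p_{kh},\pi_h(y)_k),\qquad M=\sum_{h=1}^Kw_hq_h .$$
For generic rates and all positive weights, the following hold.

1. The $K(m+1)$ functions $q_h$ and $\partial q_h/\partial p_{kh}$ are linearly independent.
2. If $\partial_\xi\partial_\eta M$ lies in the span of these functions for every direction $\eta$, then $\xi$ changes only the weights. ∎

The proof is in Appendix C.

Part 2 lets us recognize changes of the hidden weights from the curvature of the set of observed distributions. This curvature does not depend on the parametrization, so two competing models must agree on it. Appendix A uses it to match their groups, then their states, and finally their functions.

## 4 Proposed Algorithm

### 4.1 Problem Setting

We are given $n$ independent observations from an unknown admissible model on $d$ variables. The task is to recover its structure and estimate its parameter.

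### 4.2 Outline of the Algorithm

1. Compute the empirical distribution $\hat P$.
2. For each admissible structure, minimize $\|P_\theta-\hat P\|_1$ over the closure of its parameter polytope.
3. Among the structures whose minimum is at most $n^{-1/3}$, return one with the smallest $D$, together with a minimizer. Report failure if there is none.

**Proposition 2.** Let the true model be admissible with a generic parameter. Almost surely, up to renumbering, the algorithm returns the true structure for all large $n$, and its estimate converges to the true parameter. ∎

The proof is in Appendix D.

### 4.3 Computational Complexity

The number of admissible structures is finite but doubly exponential in $d$. The algorithm therefore shows only that consistent estimation is possible without prior knowledge of the confounders. We claim neither an efficient method nor a bound on the required sample size.

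## 5 Discussion

Some preference for smaller models is unavoidable in Theorem 1, since a hidden state can be split into two identical states. Some parameters must also be excluded, since the weights of two states with equal functions and rates cannot be separated.

A confounder need not change the functions of its children, but it is essential that it changes their rates. Suppose instead that the rates are common to all states. Let $u=(v_1,v_2,v_3)\in\{0,1\}^3$ have any positive distribution, and let
$$x_1=v_1\oplus e_1,\qquad x_2=v_2\oplus e_2,\qquad x_k=v_3\oplus e_k\quad(3\le k\le d).$$
Now replace the second equation by $x_2=x_1\oplus v_2\oplus e_2$. With small enough new rates for $e_1$ and $e_2$, we can choose a positive law of $(v_1,v_2)$ given $v_3$ that reproduces the old law of $(x_1,x_2)$ given $v_3$. The observed distribution is unchanged, but the graph has a new edge. So with common rates, eight states can conceal an edge however many children there are.

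We do not know whether Assumption 1 can be dropped, or what the right condition is for overlapping groups. The exact threshold within the gap of Table 1 also remains open.

## 6 Conclusion

BExSAM remains generically identifiable under independent hidden confounders that set the noise rates of disjoint, ordered groups, when it is compared with admissible models having no more parameters. This holds for arbitrary Boolean functions and dense graphs. A confounder with $K$ states needs only $\log_2K+\log_2\log_2K+O(1)$ children, and in general fewer do not suffice.

## Appendix A: Proof of Theorem 1

We use the following facts about semialgebraic sets and maps [19].

- Images of semialgebraic sets are semialgebraic and have no larger dimension.
- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
- A semialgebraic surjection has a semialgebraic section.
- A semialgebraic map on an open set is smooth on a dense open subset.

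**Step 1: Blocks and scores.** A *block* is a group or a singleton $\{k\}$ with $k\in U$. Number the blocks with the singletons first, followed by $C_1,\dots,C_r$ in the order of Assumption 1. Let $M_c$ be the factor of block $c$ in (1). Put $y_c=\epsilon_k(x)$ for a singleton $\{k\}$, and $y_c=(x_k)_{k\in C_a}$ for a group $C_a$.

Solving for $x$ in a causal order shows that $x\mapsto y$ is a bijection. It also shows that $x_k$ is a function of the coordinates of $y$ that belong to $k$ and its ancestors. By Assumption 1, $M_c$ therefore depends only on $y_{\le c}$.

Call a fixed value of $y_{<c}$ a *slice* of block $c$. On a slice of a group, $\epsilon_{kh}$ is the exclusive-or of $x_k$ and a function of the proper ancestors of $k$ within the group. Hence $y_c\mapsto(\epsilon_{kh})_k$ is a permutation of the cube for each $h$. Consequently $M_c=P(y_c\mid y_{<c})$, and on each slice of a group $M_c$ has the form in Proposition 1.

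Call $\theta$ *regular* if the conclusions of Proposition 1 hold on every slice of every group. Generic parameters are regular. Write a direction as $\xi=(\xi_c)$, where $\xi_c$ lies in the space $E_c$ of directions of block $c$. Changes of weights in $E_c$ sum to zero. At a regular parameter,
$$\partial_{\xi_c}M_c=0\text{ on one slice}\quad\Longrightarrow\quad\xi_c=0.\tag{2}$$
For a group this is Proposition 1(1), and for a singleton it is immediate.

Define the scores
$$s_c(\xi)=\frac{\partial_{\xi_c}M_c}{M_c},\qquad s_{<c}(\xi)=\sum_{i<c}s_i(\xi),\qquad s(\xi)=\sum_cs_c(\xi)=\frac{\partial_\xi P}{P}.$$
Let $\mathcal H_c$ be the space of functions of $y_{\le c}$ with conditional mean zero given $y_{<c}$. These spaces are mutually orthogonal in $L^2(P)$. The space $\mathcal S_c=\{s_c(\xi)\}$ lies in $\mathcal H_c$. By (2), $s$ is an isomorphism from the space of directions onto the orthogonal sum $\mathcal S=\bigoplus_c\mathcal S_c$. We identify directions with their scores.

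**Step 2: Reduction to a change of parameters.** There are finitely many admissible structures on $d$ variables. So it suffices to treat one competing structure, marked by primes, with $D'\le D$.

Consider the semialgebraic set of pairs $(\theta,\theta')$ for which $P_\theta=P'_{\theta'}$ but the models are not the same. If its projection to $\theta$ has empty interior, we are done. Otherwise there is a smooth map $\psi$ on a nonempty open set $O$ such that
$$P_\theta=P'_{\psi(\theta)}$$
and the two models are different for every $\theta\in O$. We derive a contradiction.

Shrink $O$ so that its points are regular. The differential of $P$ is then injective, so that of $\psi$ is injective as well. Hence $D'=D$ and $\psi$ is a local diffeomorphism. After shrinking again, $O$ is connected, $\psi$ is a diffeomorphism onto its image, and every $\psi(\theta)$ is regular. The two models now play symmetric roles. At each point we have two orthogonal decompositions
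$$\mathcal S=\bigoplus_c\mathcal S_c=\bigoplus_{c'}\mathcal S'_{c'} .$$

**Step 3: Conjugate directions.** Call $\xi$ and $\eta$ *conjugate* if $\partial_\xi\partial_\eta P/P\in\mathcal S$. By the chain rule, a change of parameters alters a second derivative only by a first derivative. So conjugacy means the same in both models.

If $\xi_c$ changes only the weights of a group, then $\partial_{\xi_c}\partial_{\eta_c}M_c=\sum_h(\partial_{\xi_c}w_h)\,\partial_{\eta_c}q_h$, where $M_c=\sum_hw_hq_h$. Since the weights are positive,
$$\partial_{\xi_c}\partial_{\eta_c}M_c=\partial_\zeta M_c\ \text{ on all slices, for a single }\zeta\in E_c .\tag{3}$$
In particular, a weight direction of a group is conjugate to every direction of that group. Relation (3) also holds trivially if $\xi_c=0$ or $\eta_c=0$.

For general directions, the product rule gives
$$\frac{\partial_\xi\partial_\eta P}{P}=\sum_c\left[\frac{\partial_{\xi_c}\partial_{\eta_c}M_c}{M_c}+s_{<c}(\eta)s_c(\xi)+s_{<c}(\xi)s_c(\eta)\right].$$
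The $c$-th bracket lies in $\mathcal H_c$. Hence, if $\xi$ and $\eta$ are conjugate, then for each $c$ there is $\zeta\in E_c$ with
$$\partial_{\xi_c}\partial_{\eta_c}M_c+s_{<c}(\eta)\,\partial_{\xi_c}M_c+s_{<c}(\xi)\,\partial_{\eta_c}M_c=\partial_\zeta M_c .\tag{4}$$

Suppose that (3) holds too. The scores $s_{<c}$ are constant on each slice. By (2), the vector $s_{<c}(\eta)\xi_c+s_{<c}(\xi)\eta_c\in E_c$ is then the same on all slices. Its mean under $P$ is zero. So for conjugate directions that satisfy (3),
$$s_{<c}(\eta)\,\xi_c+s_{<c}(\xi)\,\eta_c=0 .\tag{5}$$

**Step 4: Matching the groups.** Fix a point of $O$. Call a block of either model *matched* if its score space equals that of a block of the other model. We claim that every group is matched.

If not, choose an unmatched block of largest dimension among both models. It is a group, since singletons have dimension one and groups have larger dimension. By symmetry, assume it belongs to the primed model, and let $\mathcal E$ be its score space. Let $\xi\in\mathcal E$ be a nonzero direction that changes only its weights. Then $\xi$ is conjugate to every $\eta\in\mathcal E$.

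Let $c$ be the last unprimed block such that $\eta_c\ne0$ for some $\eta\in\mathcal E$. This block is unmatched, because otherwise $\mathcal S_c$ would be equal or orthogonal to $\mathcal E$. We make three deductions.

(i) *We have $\xi_c\neq0$.* Otherwise apply (5) to some $\eta\in\mathcal E$ with $\eta_c\ne0$. This gives $s_{<c}(\xi)=0$. As $\xi$ has no components after $c$, we get $\xi=0$, which is false.

(ii) *The map $\eta\mapsto\eta_c$ is a bijection from $\mathcal E$ to $E_c$.* If $\eta_c=0$, then (5) and (i) give $s_{<c}(\eta)=0$, so $\eta=0$. The map is thus injective. It is onto by the maximality of $\dim\mathcal E$. In particular, block $c$ is a group.

(iii) *We have $\mathcal E=\mathcal S_c$.* Restrict (4) to one slice. By (ii), it shows that $\xi_c$ satisfies the hypothesis of Proposition 1(2). Hence $\xi_c$ changes only weights, and (5) holds for every $\eta\in\mathcal E$. If $\eta$ is not a multiple of $\xi$, then $\xi_c$ and $\eta_c$ are independent, so $s_{<c}(\eta)=s_{<c}(\xi)=0$. Therefore $\mathcal E\subseteq\mathcal S_c$, and the dimensions are equal by (ii).

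Statement (iii) contradicts the choice of $\mathcal E$, which proves the claim. The score spaces vary continuously, and those of different blocks are orthogonal. So the matching is constant on $O$.

**Step 5: Matching the states.** Fix $\theta^0\in O$ and a matched pair of groups, with factors $M=\sum_hw_hq_h$ and $M'=\sum_lw'_lq'_l$. Near $\theta^0$, vary only the parameters of $M$. By Step 4, only the parameters of $M'$ then vary in the primed model. Hence
$$M'=\gamma M$$
for a fixed positive function $\gamma(x)$, the ratio of the remaining factors.

A weight direction of either group is conjugate to their whole common score space. By (4) and Proposition 1(2), it is a weight direction of the other group. So the groups have the same number $K$ of states. Their dimensions agree, so they also have the same size $m$.

The weight scores and the constants together span the same space as the functions $q_h/M$. The same holds for $q'_l/M'$. Therefore
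$$q'_l=\gamma\sum_h\alpha_{lh}q_h$$
for an invertible matrix $\alpha$ that depends smoothly on the parameters. Differentiating gives
$$\gamma^{-1}\frac{\partial q'_l}{\partial p_{kh}}\equiv\alpha_{lh}\frac{\partial q_h}{\partial p_{kh}}\pmod{\operatorname{span}(q_1,\dots,q_K)} .$$
For fixed $l$, the left sides span at most $m$ dimensions, because $q'_l$ has $m$ parameters. By Proposition 1(1), the right sides span $m$ dimensions for each nonzero $\alpha_{lh}$, and these spans are independent. So each row of $\alpha$ has exactly one nonzero entry.

After renumbering the states, $q'_h=\alpha_h\gamma q_h$ near $\theta^0$. Comparing coefficients in $M'=\gamma M$ gives $w'_h\alpha_h=w_h$, and so
$$w'_hq'_h/M'=w_hq_h/M .\tag{6}$$
Moreover, differentiating $\log q'_h=\log\alpha_h+\log\gamma+\log q_h$ with respect to $p_{kh}$ shows that $\epsilon_{kh}$ is an affine function of the residuals $\epsilon'_{jh}$ of the matched group.

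**Step 6: Matching the variables.** Work at $\theta^0$. The singleton scores of both models span the same space, the orthogonal complement in $\mathcal S$ of the group scores. So for $k\in U$, the residual $\epsilon_k$ is an affine function of the $\epsilon'_j$ with $j\in U'$.

Fix a state of every confounder and omit it from the notation. Both $(\epsilon_k)_{k\le d}$ and $(\epsilon'_k)_{k\le d}$ are bijections of $\{0,1\}^d$. An affine function on a cube that involves two or more coordinates takes at least three values. Hence
$$\epsilon_k\in\{\epsilon'_{\sigma(k)},\,1-\epsilon'_{\sigma(k)}\}$$
for a permutation $\sigma$ that maps $U$ to $U'$ and each group to its match.

The function $\epsilon'_{\sigma(k)}$ depends on $x_{\sigma(k)}$. So $\sigma(k)$ is $k$ or a parent of $k$, and acyclicity forces $\sigma$ to be the identity. Thus the groups coincide, and corresponding residuals are equal or complementary.

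The two sides of (6) are the conditional probabilities of $u_a=h$ given $x$ in the two models. So $(u_a,x)$ has the same joint law in both, and the weights agree. Finally, $p_k=\mathbb E[\epsilon_k]$ and $p_{kh}=\mathbb E[\epsilon_{kh}\mid u_a=h]$. All rates are below $1/2$, so complementary residuals are impossible. Hence the functions and rates agree. The models are the same at $\theta^0$, contrary to Step 2. □

## Appendix B: Proof of Theorem 2

(1) The parameter space has dimension $K(m+1)-1>2^m-1$. Near a generic parameter, the map $\theta\mapsto P_\theta$ has constant rank at most $2^m-1$. By the constant rank theorem, its fibers there have positive dimension.

(2) Put $K_0=\lceil2^m/(m+1)\rceil$. By [8], for $m\ge5$ the mixtures of $J$ product distributions on $m$ bits have dimension $\min\{J(m+1),2^m\}-1$. So the parametrization of the $K_0$-state model whose functions are all zero has generic rank $2^m-1$. Its image contains an $\ell_1$-ball of distributions with some center $P_0$ and radius $2\delta>0$.

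Let $P$ be within distance $\delta$ of $P_0$. Let $Q$ be any BExSAM distribution with graph $G$, for instance one in which each function is the parity of the parents. Choose $\lambda\in(0,1)$ with $2\lambda/(1-\lambda)<\delta$. Then $R=(P-\lambda Q)/(1-\lambda)$ lies in the ball. Realize $(1-\lambda)R$ by $K_0$ states without edges, and divide $\lambda Q$ among the other $K-K_0$ states. This model has graph $G$ and distribution $P$. □

## Appendix C: Proof of Proposition 1

The condition $2\le\kappa(m)$ implies $m\ge5$. Put $N=2^m$, and let $L$ be the space of affine functions of $e\in\{0,1\}^m$. For $t\in\mathbb R^m$, let $t^e$ denote the function $e\mapsto\prod_kt_k^{e_k}$. For a permutation $\pi$ of the cube, define
$$T_\pi(t)=\{(t^e\ell)\circ\pi:\ell\in L\}\subseteq\mathbb R^N .$$
With $t_{kh}=p_{kh}/(1-p_{kh})$, the space $T_h=T_{\pi_h}(t_h)$ has dimension $m+1$ and is spanned by $q_h$ and its derivatives. Dimensions of sums and intersections of such spaces are given by ranks of polynomial matrices. They are therefore generically constant.

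**Lemma 1.** Let $W\subseteq\mathbb R^N$ have codimension $\nu\ge1$. There is a set $A$ of $\nu$ points of the cube such that, for every space $\mathcal L$ of functions and generic $t$,
$$\dim(W+t^e\mathcal L)-\dim W\ge\dim\mathcal L|_A .$$
In particular, adding a generic $T_\pi(t)$ to $W$ lowers the codimension by at least $\mu(\nu)=1+\lceil\log_2\nu\rceil$.

*Proof.* Order the cube by $\sum_k2^ke_k$. Choose a basis $v_1,\dots,v_\nu$ of $W^\perp$ whose last nonzero entries equal one and occur at distinct points $a_1,\dots,a_\nu$. Let $A$ be the set of these points.

The left side is the rank of the matrix with entries $\sum_ev_i(e)t^e\ell(e)$, where $\ell$ runs through a basis of $\mathcal L$. Put $t_k=\tau^{2^k}$, divide row $i$ by $t^{a_i}$, and let $\tau\to\infty$. The entries tend to $\ell(a_i)$, so the generic rank is at least $\dim\mathcal L|_A$.

An affine subspace of dimension $j$ projects injectively onto some $j$ coordinates, so it contains at most $2^j$ points of the cube. Hence $\dim L|_A\ge\mu(\nu)$. The last claim follows after permuting the coordinates of $W$ by $\pi^{-1}$. □

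**Lemma 2.** If $J\le N/(m+1)-m$, then for any $J$ permutations the sum $\sum_{i=1}^JT_{\pi_i}(t_i)$ is direct for generic $t_1,\dots,t_J$.

*Proof.* Suppose not. Then one summand, written $T(t_0)$, generically meets the sum $\Sigma(t)$ of the others in a nonzero subspace.

We first apply the stationarity argument [12]–[14]. Add to $\Sigma$ a copy of one of its summands, with a new independent parameter, whenever this raises the generic dimension of $T(t_0)\cap\Sigma(t)$. This can happen at most $m$ times. So the final $\Sigma$ has at most $J-1+m<N/(m+1)$ summands.

Adding a further copy of summand $i$, with parameter $t'_i$, now leaves the intersection unchanged. By symmetry between $t_i$ and $t_i'$, replacing $t_i$ by $t'_i$ leaves it unchanged too. Replacing the parameters one at a time gives
$$T(t_0)\cap\Sigma(t)=T(t_0)\cap\Sigma(t')\quad\text{for generic }(t_0,t,t').$$
Let $V$ be the linear space of all vectors that lie in $\Sigma(t')$ for generic $t'$. The displayed intersection lies in $V$, so the fixed space $V$ meets a generic $T(t_0)$ nontrivially. Since $\mu(\nu)=m+1$ for $\nu>N/2$, Lemma 1 shows that $V$ has codimension at most $N/2$.

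We now show that so large a fixed subspace is impossible. Let $B$ be the largest integer less than $N/(m+1)$, and add summands until $\Sigma$ has exactly $B$ of them. Generically $\Sigma$ still contains $V$, and it is a proper subspace because $B(m+1)<N$.

Rebuild $\Sigma$ by starting from $V$ and adding the $B$ summands one by one. Define
$$\Phi(\nu)=\sum_{i=1}^\nu\frac1{\mu(i)} .$$
By Lemma 1, a step from codimension $\nu$ removes at least $\mu(\nu)$ terms from this sum. Each of them is at least $1/\mu(\nu)$, so $\Phi$ falls by at least one. At the end $\Phi\ge\Phi(1)=1$. Hence
$$\frac{2^m}{m+1}\le B+1\le\Phi(2^{m-1}).$$
However, $\Phi(2^{m-1})<2^m/(m+1)$ for all $m\ge4$. Indeed, $\Phi(8)=19/6<16/5$, and by induction
$$\Phi(2^m)=\Phi(2^{m-1})+\frac{2^{m-1}}{m+1}<\frac{3\cdot2^{m-1}}{m+1}\le\frac{2^{m+1}}{m+2}.$$
This contradiction proves the lemma. □

We return to the proposition. Write $\epsilon_{kh}=\pi_h(\cdot)_k$, $\Sigma=\sum_hT_h$ and $\Sigma_{-g}=\sum_{h\ne g}T_h$. For a state $h$ and a coordinate $j$, put
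$$S_{jh}=T_h+\epsilon_{jh}T_h .$$
It is spanned by $T_h$ and the functions $\epsilon_{jh}\epsilon_{kh}q_h$ with $k\ne j$, so $\dim S_{jh}/T_h=m-1$. We claim that, generically,
$$\Sigma\text{ is a direct sum}\qquad\text{and}\qquad S_{jh}\cap\Sigma=T_h\ \text{ for all }j,h.\tag{7}$$
The two terms in the definition of $\kappa$ give two cases.

*Case 1: $(K-1)(m+1)<N/4$.* The codimension of $\Sigma_{-h}$ exceeds $3N/4$. A nonzero multilinear polynomial of degree at most two is nonzero on at least a quarter of the cube. So restriction to the set $A$ of Lemma 1 is injective on these polynomials. Hence $S_{jh}\cap\Sigma_{-h}=0$ generically, for all $j$ and $h$. This gives (7).

*Case 2: $K\le N/(m+1)-2m$.* By Lemma 2, $\Sigma$ is direct, and it stays direct when one summand is replaced by $m$ independent copies of itself. Suppose that $S_{jh}\cap\Sigma$ is generically larger than $T_h=\bigcap_{g\ne h}\Sigma_{-g}$. Then for some $g\ne h$ it is generically not contained in $\Sigma_{-g}$.

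Take $m$ independent copies $T_g^{(1)},\dots,T_g^{(m)}$ of $T_g$. For each $i$, there is a vector of $S_{jh}$ that lies in $\Sigma_{-g}+T_g^{(i)}$ but not in $\Sigma_{-g}$. By directness, these $m$ vectors are independent modulo $\Sigma_{-g}$, and hence modulo $T_h$. This contradicts $\dim S_{jh}/T_h=m-1$, and proves (7).

Part 1 of the proposition is the first half of (7). For part 2, let $\xi_{kh}$ be the component of $\xi$ along $p_{kh}$, and put
$$z_{kh}=\frac{\partial\log q_h}{\partial p_{kh}}=\frac{\epsilon_{kh}-p_{kh}}{p_{kh}(1-p_{kh})}.$$
Take $\eta$ along $p_{jh}$. Since $q_h$ is affine in $p_{jh}$,
$$\partial_\xi\partial_\eta M=q_hz_{jh}\Bigl(\partial_\xi w_h+w_h\sum_{k\ne j}\xi_{kh}z_{kh}\Bigr)\in S_{jh}.$$
By hypothesis this function lies in $\Sigma$, so by (7) it lies in $T_h$. Its quotient by $q_h$ is then affine in the $\epsilon_{kh}$, which forces $\xi_{kh}=0$ for all $k\ne j$. Using two values of $j$ for each $h$ shows that $\xi$ changes no rate. □

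## Appendix D: Proof of Proposition 2

Consider the admissible structures with at most $D$ parameters. The distributions generated by the boundaries of their parameter polytopes form a semialgebraic set of dimension less than $D$. The true parametrization generically has rank $D$, by Step 1 of Appendix A. So for generic $\theta$, the distribution $P=P_\theta$ avoids this set and Theorem 1 applies.

It follows that the only points of these closed polytopes that generate $P$ are the renumberings of the true model. By compactness, the distributions of every other structure with at most $D$ parameters stay at a positive distance from $P$.

By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $\|\hat P-P\|_1\le n^{-1/3}$ for all large $n$. So eventually the true structure passes the test in step 3, and all other structures with at most $D$ parameters fail it, apart from its renumberings. Every limit point of the returned estimates generates $P$, and is therefore a renumbering of $\theta$. □

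## References

[1] T. Inazumi, T. Washio, S. Shimizu, J. Suzuki, A. Yamamoto and Y. Kawahara, "Causal discovery in a binary exclusive-or skew acyclic model: BExSAM," arXiv:1401.5636.

[2] S. Shimizu, P. O. Hoyer, A. Hyvärinen and A. Kerminen, "A linear non-Gaussian acyclic model for causal discovery," *J. Mach. Learn. Res.* 7, 2006.

[3] J. Peters, D. Janzing and B. Schölkopf, "Causal inference on discrete data using additive noise models," *IEEE Trans. Pattern Anal. Mach. Intell.* 33, 2011.

[4] J. Suzuki and Y. Inaoka, "Causal order identification to address confounding: binary variables," arXiv:2108.04947.

[5] P. O. Hoyer, S. Shimizu, A. Kerminen and M. Palviainen, "Estimation of causal effects using linear non-Gaussian causal models with hidden variables," *Int. J. Approx. Reason.* 49, 2008.

[6] Y. Kawahara, K. Bollen, S. Shimizu and T. Washio, "GroupLiNGAM: linear non-Gaussian acyclic models for sets of variables," arXiv:1006.5041.

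[7] E. S. Allman, C. Matias and J. A. Rhodes, "Identifiability of parameters in latent structure models with many observed variables," *Ann. Statist.* 37, 2009.

[8] M. V. Catalisano, A. V. Geramita and A. Gimigliano, "Secant varieties of $\mathbb P^1\times\dots\times\mathbb P^1$ ($n$-times) are not defective for $n\ge5$," *J. Algebraic Geom.* 20, 2011.

[9] A. Massarenti and M. Mella, "Bronowski's conjecture and the identifiability of projective varieties," arXiv:2210.13524.

[10] S. L. Gordon, B. Mazaheri, Y. Rabani and L. J. Schulman, "Causal inference despite limited global confounding via mixture models," arXiv:2112.11602.

[11] B. Mazaheri, S. Gordon, Y. Rabani and L. Schulman, "Causal discovery in mixtures of populations," arXiv:2311.07454.

[12] B. Ådlandsvik, "Joins and higher secant varieties," *Math. Scand.* 61, 1987.

[13] A. T. Blomenhofer and A. Casarotti, "Nondefectivity of invariant secant varieties," arXiv:2312.12335.

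[14] A. Blomenhofer and A. Casarotti, "On defectivity of joins, reducible secants and Fröberg's conjecture," arXiv:2509.10443.

[15] J. Draisma, "A tropical approach to secant dimensions," *J. Pure Appl. Algebra* 212, 2008.

[16] L. Chiantini and C. Ciliberto, "Weakly defective varieties," *Trans. Amer. Math. Soc.* 354, 2002.

[17] J. Tian and J. Pearl, "A general identification condition for causal effects," *Proc. AAAI*, 2002.

[18] J. Pearl, *Causality: Models, Reasoning, and Inference*, Cambridge University Press, 2000.

[19] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
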